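# A Short Proof of Resource Bounds for Electric Vehicle Charging, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electric vehicle charging facility has limited parking and limited power. Santoyo, Nilsson, and Coogan stated steady-state confidence bounds on the use of both resources, assuming Poisson arrivals, independent and identically distributed users, and a maximum charging rate. In this paper, we give a short self-contained proof under the same assumptions, using one generating function and one elementary tail estimate. The occupancy bound is obtained unchanged. The power bound is false as printed, because it uses the rate distribution of an arriving user in place of that of a user who is charging. We prove it with this corrected and with the number of active users in its weights, as in the original derivation. We also give sufficient conditions for keeping the original moments, and counterexamples at large arrival rates in both of the original operating models.

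## 1 Introduction

The operator of an electric vehicle (EV) charging facility needs to know how likely it is to run out of parking spots or power. Prices affect both risks, since they determine how fast users charge and how long they stay.

Several works study this question with queuing models. The paper [2] considers a station with finitely many spaces and a shared power limit. In [6], users choose a charging deadline, and in [8] they choose among finitely many charging rates. The paper [9] treats both models and adds parking. Its main theorem bounds the upper tails of the occupancy and of the total power. The later paper [10] studies the sensitivity of the expected occupancy to errors in the user model.

In this paper, we revisit the main theorem of [9, Section 3.2]. The proof given there uses the stationary law of the $M/G/\infty$ queue, Bernstein's inequality, and the Poisson limit theorem. It also treats the rates of the vehicles charging at a fixed time as samples from the rate distribution of arrivals. This is incorrect in general, since a vehicle that charges for longer is more likely to be observed. As we show, the printed power bound can fail, so it must be corrected before it can be proved.

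The contributions are as follows. First, we prove the occupancy bound and the corrected power bound in both models, with the original constants and summation limits. The complete argument consists of Propositions 1 and 2 and the proof of Theorem 3. It uses no queuing theorem, distributional limit theorem, cited concentration inequality, or optimization. Second, we recover the original power bound under two moment conditions. These hold whenever the distributional premise of the original proof holds, and also in the free parking model with independent demand and impatience. Lastly, we show that the original bound fails at large arrival rates whenever charging rate and charging time are positively correlated.

The ingredients are classical. Proposition 1 is a case of Campbell's formula [4], and the sampling effect is size bias [1]. Comparing exponential moments with Poisson ones goes back to Bennett [3]. The closest treatment that we know is by Leskelä and Välimaa [5], whose Propositions 3.1, 5.2, and 6.1 handle Poisson variables and bounded independent sums together. Their proofs use two minimizations and a monotonicity lemma. We avoid these steps with the explicit exponent from the textbook proof of Bernstein's inequality [11, Chapter 2]. The split according to the number of active users is taken from [9]. What we add is the shortened derivation and the correction. All statements about [9] refer to its arXiv version; we have not checked the text of the journal version.

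Section 2 recalls the model, Section 3 proves the bounds, Section 4 gives two counterexamples, and Section 5 concludes. The Appendix proves the claims about failure of the printed bound, which the proof of Theorem 3 does not use.

### 1.1 Notation

Variables without a user index refer to a generic arriving user. We write $[y]_+=\max\{0,y\}$ and $\phi(y)=e^y-1-y$. For $\nu\ge0$ and $w,b>0$, let

$$
\beta(\nu,w,b)=\exp\left(\frac{-\nu^2}{2(w+b\nu/3)}\right).
$$

## 2 Charging Facility Model

We follow [9]. User $j$ has an arrival time $a_j$, an energy demand $x_j$, an impatience factor $\alpha_j$, and a desired stay $\xi_j$.

**Assumption 1 (Users).** The arrival times form a Poisson process of rate $\lambda>0$ on the whole real line, so the facility is at steady state. The triples $(x_j,\alpha_j,\xi_j)$ are independent and identically distributed (i.i.d.), and independent of the arrival times. They are bounded and nonnegative, $x$ and $\alpha$ are continuous random variables, and $x\ge x_{\min}>0$.

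Each user selects a charging rate $r$, which determines a charging time $\theta_{\rm act}$ and a total stay $\theta$. Ties are broken by a fixed measurable rule.

### 2.1 Defined Service Level (DSL) Model

The facility offers rates $0<R^1<\dots<R^L=R^{\max}$ at energy prices $V^1<\dots<V^L$, with a parking fee $F\ge0$. A user takes $r=R^\ell$ for the level that minimizes

$$
g_\ell=xV^\ell+\alpha\,[x/R^\ell-\xi]_++F\,[\xi-x/R^\ell]_+ .
$$

Then $\theta_{\rm act}=x/r$ and $\theta=\max\{\xi,x/r\}$. The *free parking* model is the case $\xi=0$, $F=0$.

### 2.2 Prescribed Deadline (PD) Model

The facility posts a price $P(x,u)$. A user takes the deadline $u\ge\xi$ that minimizes $P(x,u)+\alpha(u-\xi)$. Then $r=x/u$ and $\theta=\theta_{\rm act}=u$.

**Assumption 2 (Rates and Stays).** The choices satisfy $0<r\le R^{\max}$ and $\mathbb E[\theta]<\infty$.

This is automatic in the DSL model. In the PD model the rate limit is assumed in [9], and if $\mathbb E[u]=\infty$ the bounds of [9] are trivial.

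### 2.3 Resource Usage

Fix a time $t$. User $j$ is *present* if $0\le t-a_j\le\theta_j$, and *active* if $0\le t-a_j\le\theta_{{\rm act},j}$. Let $\eta$ and $\eta_{\rm act}$ count the present and the active users, and let $Q$ be the sum of the rates of the active users.

**Problem Statement 1.** Given capacities $\mathcal M,\mathcal R\ge0$, bound $\mathbb P(\eta<\mathcal M)$ and $\mathbb P(Q<\mathcal R)$ from below.

## 3 Main Results

We first establish two short propositions, and then deduce the bounds for both models at once.

### 3.1 Active Users and a Tail Estimate

Let $\Lambda=\lambda\mathbb E[\theta_{\rm act}]$. Let $\hat r\in(0,R^{\max}]$ have the law of $r$ weighted by charging time, that is,

$$
\mathbb E[f(\hat r)]=\frac{\mathbb E[\theta_{\rm act}f(r)]}{\mathbb E[\theta_{\rm act}]}
$$

for bounded measurable $f$. Since $r\theta_{\rm act}=x$,

$$
\mathbb E[\hat r]=\frac{\mathbb E[x]}{\mathbb E[\theta_{\rm act}]},\qquad
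\mathbb E[\hat r^2]=\frac{\mathbb E[xr]}{\mathbb E[\theta_{\rm act}]}. \tag{1}
$$

**Proposition 1.** *Under Assumptions 1 and 2, for $z\ge1$ and $s\ge0$,*

$$
\mathbb E\big[z^{\eta_{\rm act}}e^{sQ}\big]=e^{\Lambda(z\mathbb E[e^{s\hat r}]-1)},\qquad
\mathbb E[z^{\eta}]=e^{\lambda\mathbb E[\theta](z-1)}. \tag{2}
$$

**Proof.** First count only the users who arrive in $[t-T,t]$. Their number is Poisson with mean $\lambda T$ and, given this number, their arrival times are independent and uniform. Each contributes to $z^{\eta_{\rm act}}e^{sQ}$ a factor $ze^{sr}$ if active, and $1$ otherwise. These factors are i.i.d. with mean $1+A_T/T$, where

$$
A_T=\mathbb E\big[\min\{\theta_{\rm act},T\}\,(ze^{sr}-1)\big].
$$

Their product therefore has mean

$$
\sum_{n\ge0}e^{-\lambda T}\frac{(\lambda T)^n}{n!}\,(1+A_T/T)^n=e^{\lambda A_T}.
$$

All factors are at least $1$, so monotone convergence as $T\to\infty$ gives the first identity. The second is the same calculation with $s=0$ and $\theta$ in place of $\theta_{\rm act}$. ∎

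**Proposition 2.** *Let $c,w,b>0$, and let $X,Y$ be random variables with $|Y|\le b$, $c\,\mathbb E[Y^2]\le w$, and*

$$
\mathbb E[e^{sX}]\le e^{c\,\mathbb E[\phi(sY)]}\quad\text{for all } s\ge0 .
$$

*Then $\mathbb P(X\ge\nu)\le\beta(\nu,w,b)$ for all $\nu\ge0$.*

**Proof.** Take $s=\nu/(w+b\nu/3)$, so that $1-sb/3=w/(w+b\nu/3)>0$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

$$
c\,\mathbb E[\phi(sY)]\le w\sum_{k\ge2}\frac{s^kb^{k-2}}{k!}\le\frac{ws^2}{2(1-sb/3)}=\frac{s\nu}{2}.
$$

Markov's inequality gives $\mathbb P(X\ge\nu)\le e^{-s\nu+s\nu/2}=\beta(\nu,w,b)$. ∎

### 3.2 Bounds on Occupancy and Power

**Theorem 3.** *Consider the DSL or the PD model under Assumptions 1 and 2. The following hold for all $\mathcal M,\mathcal R\ge0$.*

1. *We have $\mathbb P(\eta<\mathcal M)\ge1-\delta(\mathcal M)$, where*
$$
\delta(\mathcal M)=\begin{cases}\beta\big(\mathcal M-\lambda\mathbb E[\theta],\,\lambda\mathbb E[\theta],\,1\big)&\text{if }\mathcal M>\lambda\mathbb E[\theta],\\ 1&\text{otherwise.}\end{cases}
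$$
*Likewise $\mathbb P(\eta_{\rm act}<\mathcal M)\ge1-\delta_{\rm act}(\mathcal M)$, where $\delta_{\rm act}$ is defined with $\theta_{\rm act}$ in place of $\theta$.*

2. *Let $\mu,v>0$ satisfy $\mu\ge\mathbb E[\hat r]$ and $v\ge\operatorname{Var}(\hat r)$; the two moments in (1) are always such a pair. Then $\mathbb P(Q<\mathcal R)\ge1-\gamma_{\mu,v}(\mathcal R)$, where $\gamma_{\mu,v}(\mathcal R)=1$ for $\mathcal R\le\Lambda\mu$, and otherwise*
$$
\gamma_{\mu,v}(\mathcal R)=\min\Bigg\{1,\ \sum_{m=\lceil\mathcal R/R^{\max}\rceil}^{\lfloor\mathcal R/\mu\rfloor}\beta(\mathcal R-m\mu,\,mv,\,R^{\max})\,\mathbb P(\eta_{\rm act}=m)+\delta_{\rm act}\big(\lfloor\mathcal R/\mu\rfloor\big)\Bigg\}. \tag{3}
$$

**Proof.**

1. Put $c=\lambda\mathbb E[\theta]$. Setting $z=e^s$ in the second identity of (2) gives $\mathbb E[e^{s(\eta-c)}]=e^{c\phi(s)}$. Apply Proposition 2 with $X=\eta-c$, $Y=b=1$, and $w=c$. The first identity of (2) at $s=0$ gives the claim for $\eta_{\rm act}$ in the same way.

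2. We may assume $\mathcal R>0$. Comparing coefficients of $z^m$ in the first identity of (2), and dividing by the case $s=0$, gives
$$
\mathbb E[e^{sQ}\mid\eta_{\rm act}=m]=\mathbb E[e^{s\hat r}]^m .
$$
Put $X=Q-m\mathbb E[\hat r]$ and $Y=\hat r-\mathbb E[\hat r]$. Then $|Y|\le R^{\max}$, $\mathbb E[Y^2]\le v$, and
$$
\mathbb E[e^{sX}\mid\eta_{\rm act}=m]=\big(1+\mathbb E[\phi(sY)]\big)^m\le e^{m\mathbb E[\phi(sY)]}.
$$
Since $Q\ge\mathcal R$ implies $X\ge\mathcal R-m\mu$, Proposition 2 with $c=m$ shows that, for $1\le m\le\mathcal R/\mu$,
$$
\mathbb P(Q\ge\mathcal R\mid\eta_{\rm act}=m)\le\beta(\mathcal R-m\mu,\,mv,\,R^{\max}).
$$
Now average over $m$. Values $m<\mathcal R/R^{\max}$ contribute nothing, because $Q\le mR^{\max}$. Values $m>\lfloor\mathcal R/\mu\rfloor$ have total probability at most $\delta_{\rm act}(\lfloor\mathcal R/\mu\rfloor)$ by Statement 1. This gives (3). ∎

**Remark 1.** Setting $z=1$ in (2) and applying Proposition 2 with $X=Q-\lambda\mathbb E[x]$, $Y=\hat r$, and $c=\Lambda$ also gives, for $\nu\ge0$,

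$$
\mathbb P(Q\ge\lambda\mathbb E[x]+\nu)\le\beta(\nu,\,\lambda\mathbb E[xr],\,R^{\max}).
$$

This is the known Bernstein inequality for Poisson integrals [7]. It does not replace Statement 2. For large thresholds it decays at exponential rate $3/(2R^{\max})$, whereas (3) decays at rate $3/(2\mu)$, which is faster when $\mu<R^{\max}$.

### 3.3 The Original Power Bound

Statement 1 is the occupancy bound of [9]. The power bound printed in [9] differs from Statement 2 in two ways.

First, it has the weights $\mathbb P(\eta=m)$, although its derivation uses $\mathbb P(\eta_{\rm act}=m)$. This appears to be a misprint. It has no effect in the PD and free parking models, where $\eta=\eta_{\rm act}$. Appendix A.2 shows that the weights $\mathbb P(\eta=m)$ cannot be kept in general.

Second, it takes $\mu=\mathbb E[r]$ and $v=\mathbb E[r^2]$. We call the inequality $\mathbb P(Q<\mathcal R)\ge1-\gamma_{\mathbb E[r],\mathbb E[r^2]}(\mathcal R)$ the *arrival-moment bound*. Its validity depends on the sign of

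$$
\operatorname{Cov}(r,\theta_{\rm act})=\mathbb E[x]-\mathbb E[r]\,\mathbb E[\theta_{\rm act}] .
$$

**Proposition 4.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\operatorname{Cov}(r,\theta_{\rm act})\le0$ and $\operatorname{Var}(\hat r)\le\mathbb E[r^2]$, the arrival-moment bound holds for all $\lambda$ and $\mathcal R$.*
2. *If $\operatorname{Cov}(r,\theta_{\rm act})>0$, there is a $q>0$ such that, as $\lambda\to\infty$,*
$$
1-\gamma_{\mathbb E[r],\mathbb E[r^2]}(q\lambda)\to1\qquad\text{while}\qquad\mathbb P(Q<q\lambda)\to0 .
$$
*The same is true with the printed weights $\mathbb P(\eta=m)$.*

By (1), the first statement is Theorem 3 with $\mu=\mathbb E[r]$ and $v=\mathbb E[r^2]$. The second is proved in Appendix A.1.

**Corollary 5.** *Under Assumptions 1 and 2, the arrival-moment bound holds for all $\lambda$ and $\mathcal R$ in each of the following cases:*

- *(a) $\hat r$ and $r$ have the same law, as the proof in [9] presumes;*
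- *(b) the model is the free parking model, with $x$ and $\alpha$ independent.*

*If all rates lie in $[R^{\max}/3,R^{\max}]$, it holds for all $\lambda$ and $\mathcal R$ if and only if $\operatorname{Cov}(r,\theta_{\rm act})\le0$.*

**Proof.** Case (a) is immediate from Theorem 3. In case (b), $g_\ell=x(V^\ell+\alpha/R^\ell)$, so $r$ is almost surely a function of $\alpha$ and is independent of $x$. By (1) and Jensen's inequality,

$$
\mathbb E[\hat r]=\frac1{\mathbb E[1/r]}\le\mathbb E[r],\qquad
\mathbb E[\hat r^2]=\frac{\mathbb E[r]}{\mathbb E[1/r]}\le\mathbb E[r]^2\le\mathbb E[r^2],
$$

and Theorem 3 applies. For the last claim, $\hat r$ lies within $R^{\max}/3$ of the point $2R^{\max}/3$. Hence $\operatorname{Var}(\hat r)\le(R^{\max}/3)^2\le\mathbb E[r^2]$, and Proposition 4 gives both directions. ∎

Proposition 4 does not decide the arrival-moment bound when the covariance is nonpositive and $\operatorname{Var}(\hat r)>\mathbb E[r^2]$. Theorem 3 with the moments (1) still applies in that case.

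## 4 Case Studies

We now show that positive covariance occurs in each model. By Proposition 4, the printed power bound then fails for all sufficiently large $\lambda$. In both examples $x$, $\alpha$, and $\xi$ are independent and uniform on the stated sets.

### 4.1 A Deadline Facility

Take the PD case study of [9, Section 4.1], leaving $\lambda$ free. There $x\in[10,100]$, $\alpha\in[0,10]$, $\xi\in[0,3.5]$, and $P(x,u)=x\big(2(u-4)^2+0.25\big)$. The chosen deadline is $u=4-\alpha/(4x)\ge15/4>\xi$. Hence

$$
\mathbb E[u]=4-\frac{\ln10}{72}<\frac{143}{36},\qquad
r=\frac x4+\frac{\alpha}{16u}\le\frac x4+\frac{\alpha}{60}.
$$

The rate is bounded, $\mathbb E[r]\le83/6$, and

$$
\mathbb E[r]\,\mathbb E[u]<\frac{11869}{216}<55=\mathbb E[x].
$$

These moments are computed from the stated distributions. Table 3 of [9] lists different values, whose product is also below $55$. We do not claim that the bound fails at the value $\lambda=20$ simulated there.

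### 4.2 A Service Level Facility

Let $R^1=V^1=1$, $R^2=V^2=2$, and $F=1$. Take $x\in[1,2]\cup[9,10]$, $\alpha\in[3,4]$, and $\xi\in[2,3]$.

If $x\le2$, both levels finish by time $\xi$ and $g_2-g_1=3x/2>0$, so $r=1$. If $x\ge9$, neither does and $g_2-g_1=x(1-\alpha/2)<0$, so $r=2$. Therefore

$$
\mathbb E[r]\,\mathbb E[\theta_{\rm act}]=\frac32\cdot\frac{25}{8}=\frac{75}{16}<\frac{11}{2}=\mathbb E[x].
$$

## 5 Conclusion

For Poisson arrivals, i.i.d. users, and bounded rates, the occupancy bound of [9] and a corrected form of its power bound follow from one generating function and one tail estimate. The correction weights each charging rate by the time for which it is drawn. An operator can apply it by using $\mathbb E[x]/\mathbb E[\theta_{\rm act}]$ and $\mathbb E[xr]/\mathbb E[\theta_{\rm act}]$ in (3) in place of $\mathbb E[r]$ and $\mathbb E[r^2]$.

## Appendix A: Failure of the Printed Bound

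By (2), $\eta$ and $\eta_{\rm act}$ are Poisson with means $\lambda\mathbb E[\theta]$ and $\Lambda$. Also, $Q$ is compound Poisson with mean $\lambda\mathbb E[x]$ and variance $\lambda\mathbb E[xr]$. Below, $\lambda\to\infty$ while the user distribution and the prices stay fixed.

### A.1 Proof of Statement 2 of Proposition 4

Write $\mu=\mathbb E[r]$ and $v=\mathbb E[r^2]$. Choose $q$ with $\mu\mathbb E[\theta_{\rm act}]<q<\mathbb E[x]$ and $q\ne\mu\mathbb E[\theta]$, and set $\mathcal R=q\lambda>\Lambda\mu$. Chebyshev's inequality gives $\mathbb P(Q<\mathcal R)\to0$. Since $q/\mu>\mathbb E[\theta_{\rm act}]$, we also have $\delta_{\rm act}(\lfloor\mathcal R/\mu\rfloor)\to0$.

It remains to treat the sum in (3) with weights $\mathbb P(K=m)$, where $K$ is $\eta$ or $\eta_{\rm act}$. In either case, $\mu K/\lambda$ converges in probability to a constant other than $q$. Hence there is an $\varepsilon>0$ with $\mathbb P(|\mathcal R-\mu K|<\varepsilon\lambda)\to0$, and the terms with $\mathcal R-m\mu<\varepsilon\lambda$ have total weight tending to zero. In every other term, $\varepsilon\lambda\le\mathcal R-m\mu\le q\lambda$ and $m\le q\lambda/\mu$, so

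$$
\beta(\mathcal R-m\mu,\,mv,\,R^{\max})\le\exp\left(\frac{-\varepsilon^2\lambda}{2q\,(v/\mu+R^{\max}/3)}\right)\to0 .
$$

The weights sum to at most one, so the whole sum tends to zero. ∎

### A.2 The Weights Must Count Active Users

Suppose that $\mathbb E[\theta]>\mathbb E[\theta_{\rm act}]$ and that $\hat r$ is not constant, as in Section 4.2. Take the corrected moments $\mu=\mathbb E[\hat r]$ and $v=\mathbb E[\hat r^2]>\mu^2$. Set $\mathcal R=\Lambda\mu+y\sqrt\Lambda$ for a fixed $y>0$.

With weights $\mathbb P(\eta=m)$, the sum in (3) is at most $\mathbb P(\eta\le\mathcal R/\mu)$, which tends to zero. The remaining term $\delta_{\rm act}(\lfloor\mathcal R/\mu\rfloor)$ tends to $e^{-y^2/(2\mu^2)}$. On the other hand, the central limit theorem gives $\mathbb P(Q\ge\mathcal R)\to\mathbb P(Z\ge y/\sqrt v)$ for a standard normal $Z$. Since $v>\mu^2$, this limit exceeds $e^{-y^2/(2\mu^2)}$ when $y$ is large. The printed weights therefore fail even after the moments are corrected. ∎
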